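# Ratchet Attacks and Robust Certification for Laplace Learning on Directed Nearest Neighbor Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplace learning on a directed $k$-nearest neighbor ($k$NN) graph gives each unlabeled point the average of the values at its neighbors. We ask how far an adversary must move the data to change the result. Let $\varepsilon$ be the neighborhood radius and $\beta$ the label rate. Thorpe and Wang certified the radius $\varepsilon\beta^{1/2}$ on symmetric graphs and predicted that other methods would scale differently. We show that three directed graphs with the same continuum operator obey three different laws. The robustness radius has exact order $\varepsilon\beta^{1/2}$ for $k$NN in the maximum norm, and exact order $\varepsilon\beta^{1/6}$ for smooth self-tuned weights. For Euclidean $k$NN in dimension $d$ it lies between $\varepsilon\beta^{1/4+3/(8d+4)}$ and $\varepsilon\beta^{1/4}$. Our attacks turn the point cloud into a ratchet that carries the random walk in a chosen direction. At low label rates they misclassify a constant fraction of the data while moving each point by $o(\varepsilon)$.

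**Keywords:** Graph Laplacian; label propagation; robust certification; Brownian ratchet

## 1 Introduction

Consider points $x_1,\dots,x_N\in\mathbb R^d$, of which those with index in $Z_N\subset[N]$ carry a label $\ell(x_i)\in[0,1]$. Given weights $W_{ij}\ge0$, Laplace learning (Zhu et al., 2003) fills in the missing labels by solving

$$u_i=\frac{\sum_jW_{ij}u_j}{\sum_jW_{ij}}\quad(i\notin Z_N),\qquad u_i=\ell(x_i)\quad(i\in Z_N).\tag{1}$$

It classifies $x_i$ by comparing $u_i$ with $1/2$. The simplest weights join each point to its $k$ nearest neighbors. Then (1) is the semi-supervised form of the $k$NN rule, often called label propagation. The neighbor relation is not symmetric, so the graph is directed.

Thorpe and Wang (2021) asked how (1) responds when an adversary moves every point by at most $r$. They treated symmetric weights of fixed range $\varepsilon$, with label rate $\beta$. They proved that if $r\le c\varepsilon\sqrt\beta$, the solution changes by at most $C\varepsilon\beta^{-1/2}\log(\sqrt\beta/\varepsilon)$ away from the boundary. This square-root law came without a matching attack. Their paper closes with the prediction that different methods have different scalings, with the regularity of the solutions playing a role.

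### 1.1 Our Contribution

We prove certificates and construct attacks for three directed nearest neighbor graphs, over a whole range of tolerances $\delta$. We need only $k\beta\gtrsim\log N$, the sampling condition of Thorpe and Wang. Table 1 shows the results at the smallest tolerance.

**Table 1.** Robustness radii, up to constants, at tolerance $\delta\asymp\varepsilon/\sqrt\beta$, where $\varepsilon=(k/N)^{1/d}$.

| Weights | Certified radius | Size of a successful attack | Reference |
|---|---|---|---|
| Symmetric, fixed range | $\varepsilon\beta^{1/2}$ (extra logarithm in $\delta$) | not given | Thorpe and Wang (2021) |
| $k$NN, maximum norm | $\varepsilon\beta^{1/2}$ | $\varepsilon\beta^{1/2}$ | this work |
| $k$NN, Euclidean norm | $\varepsilon\beta^{\frac14+\frac3{8d+4}}$ | $\varepsilon\beta^{1/4}$ | this work |
| Smooth self-tuned | $\varepsilon\beta^{1/6}$ | $\varepsilon\beta^{1/6}$ | this work |

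The three directed graphs are separated by powers of $\beta$ in every dimension $d\ge2$, which confirms that scalings differ between methods. The regularity of the continuum solutions cannot be the cause, since the three continuum operators coincide. The exponent is set by the largest long-time velocity that an adversary can give to the random walk on the graph.

For Euclidean $k$NN our two exponents do not match, although their difference tends to zero as $d\to\infty$.

### 1.2 Additional Related Works

The random walk analysis of (1) at low label rates, and the error scale $\varepsilon/\sqrt\beta$, are due to Calder et al. (2020). Wang et al. (2018) analyzed the robustness of supervised $k$NN. Liu et al. (2019) gave algorithms for poisoning label propagation, and Bojchevski and Günnemann (2019) certified it against edge edits on a given graph. For bounded displacements of all points, Ageev and Aizenbud (2026) bound the change in the spectrum of symmetric graph Laplacians, and Sumiya (2026) certifies that directed neighbor lists stay unchanged. Our certificates allow every neighbor list to change. Continuum limits of $k$NN graphs on unperturbed samples appear in Ting et al. (2010), Hashimoto et al. (2015) and Cheng et al. (2024).

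Several of our tools are classical. Transport caused by a periodic, state-dependent diffusivity goes back to Büttiker (1987) and Landauer (1988). Sabot (2004) expanded the velocity of a walk in a weakly random environment. Correctors come from homogenization (Bensoussan et al., 1978). The Euclidean certificate uses the Fourier method for lattice points and distance sets (Hlawka, 1950; Falconer, 1985). It also uses Maurey's sampling argument (Pisier, 1981), in a step resembling the sampling theorem of Alon et al. (2003).

### 1.3 Organization

Section 2 states the results. Section 3 discusses the cost of the attacks and of a defense, and Section 4 concludes. All proofs are in Appendix A.

### 1.4 Notation

Constants $0<c\le C$ may change from line to line. They depend only on the fixed objects $d,\Omega,\Omega',\rho,\ell,\eta,x_*$ introduced below. The same applies to $O(\cdot)$, to $\asymp$ and to the word "bounded". We write $\delta_y$ for a Dirac mass, $\mathrm{Leb}$ for Lebesgue measure, and $\varphi^{*n}$ for an $n$-fold convolution.

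## 2 Main Theory

### 2.1 Preliminaries and Assumptions

**(A1)** $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain, and $\Omega'$ is open with closure in $\Omega$.

**(A2)** The $x_i$ are independent, with a Lipschitz density $\rho$ on $\Omega$ satisfying $\inf\rho>0$.

**(A3)** Each index lies in $Z_N$ with probability $\beta$, independently of everything else. The function $\ell:\Omega\to[0,1]$ is Lipschitz.

**(A4)** The weights follow one of three rules. In each, $j=i$ is allowed and every row sums to $k$.

- **(W∞)** $W_{ij}=1$ if $x_j$ is among the $k$ points nearest to $x_i$ in the maximum norm, and $W_{ij}=0$ otherwise. Ties are broken arbitrarily.
- **(W2)** The same rule is used with the Euclidean norm.
- **(Ws)** $W_{ij}=\eta((x_j-x_i)/\sigma_i)$, where $\sigma_i$ solves $\sum_jW_{ij}=k$. Here $\eta\in C_c^\infty(\mathbb R^d)$ is radial, non-increasing in the radius, and has integral one.

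Choosing the bandwidth through the row sum, as in (Ws), is the calibration used by UMAP (McInnes et al., 2018). For (W2) the continuum operator is a multiple of $\rho^{-2-2/d}\operatorname{div}(\rho^2\nabla\,\cdot\,)$ (Ting et al., 2010). The same Taylor expansion gives this operator for the other two rules.

The last assumption is used only for the attacks.

**(A5)** Near some $x_*\in\Omega'$ the function $\ell$ is $C^1$, and $\nabla\ell(x_*)\ne0$. For (W∞) and (W2), $\rho$ is also constant near $x_*$.

### 2.2 Robustness of Laplace Learning on Directed Graphs

An *attack of size $r$* replaces each $x_i$ by a point $\hat x_i$ with $|\hat x_i-x_i|\le r$. It may depend on the whole dataset, but it does not alter the labels. The weights are then rebuilt from the $\hat x_i$, and $\hat u$ denotes the new solution of (1). Lemma 6 shows that $\hat u$ is well defined at the sizes we consider. The next definition follows Thorpe and Wang.

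**Definition 1 ($\delta$-Robustness Radius).** $\mathcal R_\delta$ is the infimum of the sizes of attacks for which $\max_{x_i\in\Omega'}|\hat u_i-u_i|>\delta$.

Let $\varepsilon=(k/N)^{1/d}$. For a sufficiently large constant $C_0$, we work in the range

$$k\beta\ge C_0\log N,\qquad C_0\frac{\varepsilon}{\sqrt\beta}\le\delta\le\frac1{C_0}\min\Big\{1,\frac\varepsilon\beta\Big\}.\tag{2}$$

The exponents are

$$(\gamma_-,\gamma_+)=\begin{cases}(1,\,1)&\text{for (W∞)},\\[2pt] \big(2-\tfrac3{d+2},\,2\big)&\text{for (W2)},\\[2pt](3,\,3)&\text{for (Ws)}.\end{cases}$$

**Theorem 2 (Certificates).** *Assume (A1–A4) and (2). With probability at least $1-1/N$, every attack of size $c\,\varepsilon(\beta\delta/\varepsilon)^{1/\gamma_-}$ satisfies $|\hat u_i-\ell(x_i)|\le\delta/2$ for all $x_i\in\Omega'$. In particular,*

$$\mathcal R_\delta\ge c\,\varepsilon\Big(\frac{\beta\delta}{\varepsilon}\Big)^{1/\gamma_-}.$$

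**Theorem 3 (Attacks).** *Assume (A1–A5) and (2). There are a ball $B_*\subset\Omega'$ of constant radius centered at $x_*$, and a deterministic map $T$ with $|T(x)-x|\le C\varepsilon(\beta\delta/\varepsilon)^{1/\gamma_+}$, such that the following holds with probability at least $1-1/N$. If $T$ is applied to the unlabeled points only, then $\hat u_i\ge\ell(x_i)+2\delta$ for every unlabeled $x_i\in B_*$. Moreover,*

$$\mathcal R_\delta\le C\varepsilon\Big(\frac{\beta\delta}{\varepsilon}\Big)^{1/\gamma_+}.$$

Thus $\mathcal R_\delta\asymp\beta\delta$ for (W∞), and $\mathcal R_\delta\asymp(\varepsilon^2\beta\delta)^{1/3}$ for (Ws). Taking $\delta=C_0\varepsilon/\sqrt\beta$ gives Table 1.

**Remark (the mechanism).** The value $\hat u_i$ is the expected first label met by a random walk started at $i$. This walk takes about $1/\beta$ steps of length $\varepsilon$. If an attack of size $t\varepsilon$ gives it a velocity of $t^\gamma\varepsilon$ per step, the prediction moves by about $t^\gamma\varepsilon/\beta$. A pointwise bound on the mean step gives $\gamma=1$, which is the square-root law. The stronger certificates show that the mean steps cancel along the path, however the points are moved.

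For (W∞) and (W2), the attack rounds the points to a grid, so that many neighbors tie for the $k$th place. A very small deformation then resolves every tie in the same direction. For (Ws), the attack imprints a fine sawtooth on the density.

Both attacks rely on the graph being directed. For comparison, we record a consequence of the bound of Carne (1985) and Varopoulos (1985).

**Proposition 4.** *Assume (A1–A4) and (2), and use $W+W^\top$ in (1). With probability at least $1-1/N$, every attack of size $c\varepsilon$ satisfies $\max_i|\hat u_i-\ell(x_i)|\le C\varepsilon\sqrt{(\log N)/\beta}$.*

**Corollary 5 (Classification).** *Assume (A1–A5) and $\ell(x_*)=1/2$. Let $N\to\infty$ with $k\beta\gg\log N$ and $\varepsilon^2\log N\ll\beta\ll\varepsilon$. There is a fixed nonempty open set $\Omega_*\subset\{\ell<1/2\}$ such that, with probability tending to one:*

1. *without an attack, every point in $\Omega_*$ is classified correctly;*
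2. *an attack of size $C\varepsilon(\beta/\varepsilon)^{1/\gamma_+}=o(\varepsilon)$ misclassifies every unlabeled point in $\Omega_*$;*
3. *with the weights $W+W^\top$, no attack of size $c\varepsilon$ misclassifies any point in $\Omega_*$.*

## 3 Computational Complexity Analysis

The map $T$ does not depend on the sample and acts on each point separately, so the attack takes time linear in $N$. It needs only $k/N$, a direction, and the value of $\rho(x_*)$ (for (Ws), a lower bound on $\rho$ and the profile $\eta$). The defense in Proposition 4 costs $O(kN)$ operations and at most doubles the number of edges.

## 4 Conclusions

We determined the order of the robustness radius for two directed nearest neighbor graphs, and its exponent up to $O(1/d)$ for the Euclidean one. The continuum operator does not determine robustness. Smoothing the weights improves the radius by a power of the label rate, and symmetrizing them removes the ratchet.

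Three questions remain. The first is the exact exponent for (W2). Our certificate loses at frequencies above the inverse attack size, where the problem resembles counting lattice points near a sphere. The second is whether the grid attacks need a locally constant density. The third is the range $k\beta\ll\log N$.

# Appendix A. Proofs of the Main Results

We measure lengths in units of $\varepsilon$. Thus $y_i=x_i/\varepsilon$, $\hat y_i=\hat x_i/\varepsilon$, and an attack has size $t=r/\varepsilon$. Define

$$m=\frac1k\sum_i\delta_{y_i},\qquad \hat m=\frac1k\sum_i\delta_{\hat y_i},\qquad \bar m(dy)=\mathbb E\,m(dy)=\rho(\varepsilon y)\,dy.$$

Let $P=W/k$ be the transition matrix after the attack, $X_n$ its Markov chain, and $D_i=\sum_jP_{ij}(\hat y_j-\hat y_i)$ the mean step. Put $\vartheta=\sqrt\beta$. By (2),

$$\varepsilon\le\vartheta\le C_0^{-2},\qquad \sqrt{(\log N)/k}\le C_0^{-1/2}\vartheta.$$

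The constant $C_0$ is always chosen last.

## A.1 Sampling Estimates

**Lemma 6.** *With probability at least $1-N^{-3}$, the following hold for all attacks of size $t\le c$.*

*(a) If $B$ is any ball and $g$ is smooth with support of bounded diameter, then $|\int_Bg\,d(m-\bar m)|\le C\vartheta\|g\|_{C^d}$.*

*(b) Let $S$ be an axis-parallel cube of bounded size, or the intersection of a ball of bounded radius with an arbitrary ball, each open or closed. Let $p$ be a polynomial of degree at most two, with $p$ and $\nabla p$ bounded within distance one of the cube or of the first ball. Then*

$$\int_Sp\,d\hat m=\int_Sp\,d\bar m+O(t+\vartheta).$$

*This remains true if we keep only the points with $y_i$ in a given ball and restrict $\bar m$ to that ball.*

*(c) The weights are bounded, and vanish when $|\hat y_i-\hat y_j|>C$. The labeled points have mass $O(\beta)$ in every unit ball, and $c\beta\le\sum_{j\in Z_N}P_{ij}\le C\beta$ for all $i$.*

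*(d) If $\operatorname{dist}(x_i,\partial\Omega)\ge C\varepsilon$, then $|D_i|\le C(t+\vartheta)$.*

*Proof.* Call a set *simple* if it has diameter at most a large constant and is defined by at most $2d+4$ polynomial inequalities of degree at most two. Simple sets have bounded VC dimension. For such a class, the relative deviation inequality (Boucheron et al., 2005, Section 5.1) compares a law $\mu$ with its empirical measure $\mu_N$. With probability at least $1-N^{-4}$, every set $S$ in the class satisfies

$$|\mu_N(S)-\mu(S)|\le C\sqrt{\mu(S)(\log N)/N}+C(\log N)/N.$$

Apply this to the points, and to the points marked by their label indicators. Let $m^Z$ be the labeled part of $m$. For any prescribed constant $c_1>0$ and $C_0$ large, we obtain

$$|m(S)-\bar m(S)|\le\vartheta,\qquad |m^Z(S)-\beta\bar m(S)|\le c_1\beta\qquad\text{for all simple }S.\tag{3}$$

For (a), write $g(y)=\int\partial_1\cdots\partial_dg(z)\mathbf 1\{z\le y\}\,dz$ on a cube containing the support, and use (3).

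For (b), integrating (3) over the level sets of $p$ gives the claim with $m$ in place of $\hat m$. Moving a point changes $p$ by $O(t)$. The points that can enter or leave $S$ lie in a bounded number of simple sets of volume $O(t)$, so they have mass $O(t+\vartheta)$.

For (c), assumptions (A1) and (A2) give $\bar m(B(y_i,s))\asymp s^d$ for $s\le c/\varepsilon$. By (b), every $k$NN radius and every bandwidth exists and lies in $[c,C]$. In particular $W_{ij}\ge c$ when $|y_i-y_j|\le c$. The claims about labels now follow from (3) with $c_1$ small.

For (d), note that $\rho(\varepsilon y)=\rho(x_i)+O(\varepsilon)$ near $y_i$. By (b), every ball or cube of bounded size centered at $\hat y_i$ has first moment $O(t+\vartheta)$ about its center. Its boundary has mass $O(t+\vartheta)$. A $k$NN set lies between such an open set and its closure, and $\eta$ is a mixture of indicators of balls. ∎

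We work on this event from now on. By (c), the chain reaches a label almost surely. Hence (1) has a unique solution, which takes values in $[0,1]$.

## A.2 From Correctors to Certificates

Fix an open set $\Omega''$ with $\overline{\Omega'}\subset\Omega''$ and $\overline{\Omega''}\subset\Omega$. Call a node $o$ *interior* if $x_o\in\Omega''$. We say that an attack has *correctors with parameters $(b,L)$* if, for each interior $o$, some $\chi:[N]\to\mathbb R^d$ satisfies

$$|\chi|\le KbL^2,\qquad \big|[(P-I)(\hat y+\chi)]_i\big|\le Kb\quad\text{whenever }|\hat y_i-\hat y_o|\le L.\tag{4}$$

Here $K\ge1$ is a constant.

**Lemma 7.** *Suppose (4) holds with $b\ge\vartheta$ and $8K\le L\le b^{-1/2}$. Then $|\hat u_i-\ell(x_i)|\le C\varepsilon b/\beta$ for all $x_i\in\Omega'$.*

*Proof.* Start the chain at $i$. Let $\tau$ be its first visit to a node that is labeled or not interior. Lemma 6(c) gives $\mathbb E\tau\le C/\beta$.

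Divide the path before $\tau$ into epochs. An epoch that begins at $o$ ends at time $\tau$, or earlier if the distance from $\hat y_o$ exceeds $L$. During this epoch we use the corrector of $o$. By (4), $(\hat y+\chi)_{X_n}$ is then a martingale with bounded increments, plus a drift of at most $Kb$ per step. Let $\mathsf M$ be the sum of these martingales and $J$ the number of epochs. Then

$$|\hat y_{X_\tau}-\hat y_i|\le|\mathsf M_\tau|+Kb\tau+2KbL^2J.$$

Put $n_0=\lceil cL^2\rceil$. During the first $n_0$ steps of an epoch, the drift and the corrector contribute at most $4K\le L/2$ to the displacement. By Doob's inequality, if $c$ is small, the martingale stays below $L/2$ with conditional probability at least $1/2$. In that case the epoch either lasts $n_0$ steps or is the last one. Therefore $\frac12\mathbb EJ\le1+\mathbb E\tau/n_0$.

Since $\mathbb E|\mathsf M_\tau|^2\le C\mathbb E\tau$, we obtain

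$$\mathbb E|\hat y_{X_\tau}-\hat y_i|\le C(\beta^{-1/2}+b/\beta+1)\le Cb/\beta.$$

Finally, $\hat u_i=\mathbb E\hat u_{X_\tau}$ and $|\hat u_{X_\tau}-\ell(x_i)|\le C|x_{X_\tau}-x_i|$. At a labeled node this is the Lipschitz bound on $\ell$. At a node outside $\Omega''$, the left side is at most one and the distance is at least $c$. The lemma follows. ∎

We build correctors from convolution powers, using a standard estimate.

**Lemma 8.** *Let $\varphi$ be a fixed probability density with $\varphi^{*4}\in C_c^2$. Then $\|\nabla^j\varphi^{*n}\|_{L^1}\le C_jn^{-j/2}$ for $n\ge4j$.*

*Proof.* The nonnegative function $g=\varphi^{*4}$ satisfies $|\nabla g|^2\le Cg$. If $\xi_1,\dots,\xi_n$ are independent with density $g$, the vectors $\nabla\log g(\xi_a)$ are therefore centered with bounded variance. The conditional expectation of their average, given $\sum_a\xi_a$, is $\nabla\log g^{*n}(\sum_a\xi_a)$. Hence $\|\nabla g^{*n}\|_{L^1}\le Cn^{-1/2}$. For general $j$, split the convolution into $j$ blocks and put one derivative on each. ∎

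The lemma applies to $\eta$. It also applies to the indicator of a ball of volume one, whose convolution square is Lipschitz.

**The local model.** Given an interior node $o$, let $y_0\in\mathbb Z^d$ be nearest to $y_o$, and put $B_0=B(y_0,3L)$. This ball lies in $\Omega/\varepsilon$ because $\varepsilon L\le\sqrt b$ is small. The weights are invariant under dilations, so we may normalize $\rho(\varepsilon y_0)=1$. This changes lengths by bounded factors, which we suppress. Define

$$\nu=\frac1k\sum_{y_i\in B_0}\delta_{\hat y_i}+\mathrm{Leb}|_{\mathbb R^d\setminus B_0}.\tag{5}$$

Then $\nu=\hat m$ on $B(y_0,3L-1)$, and $\rho(\varepsilon y)=1+O(\varepsilon L)$ on $B_0$.

## A.3 Smooth Weights

We show that the linear and quadratic parts of the drift are divergences, and remove them with three successive correctors.

**Proposition 9.** *For (Ws), let $b=t^3\in[\vartheta,c]$ and $L=t^{-3/2}$. Every attack of size $t$ has correctors with parameters $(b,L)$.*

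*Proof.* Write $F=\mathcal O(a)$ if $F$ is smooth and $\|\nabla^jF\|_\infty\le C_ja$ for every $j\ge0$. Vector-valued functions are treated componentwise.

Put $f=\nu-\mathrm{Leb}$. Each difference $\delta_{\hat y_i}-\delta_{y_i}$ is the divergence of a vector measure of mass at most $t$, carried by the segment between the two points. So

$$f=\operatorname{div}v+f_0,\qquad f_0=(m-\mathrm{Leb})|_{B_0},$$

where $v$ has mass $O(t)$ on unit balls. By Lemma 6(a) and $\vartheta+\varepsilon L\le2t^{3/2}$, a test function $g$ supported in a unit ball satisfies

$$\Big|\int g\,df_0\Big|\le Ct^{3/2}\|g\|_{C^d},\qquad\Big|\int g\,df\Big|\le Ct\|g\|_{C^d}.\tag{6}$$

*Step 1: odd quadratic expressions are divergences.* For a Schwartz function $q$ on $\mathbb R^{2d}$, let

$$Q_q(y)=\iint q(y-z,y-z')\,f(dz)f(dz').$$

A partition of unity and (6) give $Q_q=\mathcal O(t^2)$. We claim that

$$q(-w,-w')=-q(w,w')\quad\Longrightarrow\quad Q_q=\operatorname{div}\mathcal O(t^2).\tag{7}$$

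Symmetrizing $q$ in its two arguments does not change $Q_q$. After this, its Fourier transform satisfies $\widehat q(\xi,-\xi)=\widehat q(-\xi,\xi)=-\widehat q(\xi,-\xi)$. So $\widehat q$ vanishes on the subspace $\xi+\xi'=0$. Taylor's formula near this subspace, and division away from it, give $\widehat q=\sum_a\mathrm i(\xi_a+\xi'_a)\widehat q_a$ with Schwartz functions $q_a$. Then $Q_q=\sum_a\partial_aQ_{q_a}$, which proves (7).

*Step 2: expansion of the operator.* Let $\eta_\sigma=\eta(\cdot/\sigma)$ and $\dot\eta(w)=-w\cdot\nabla\eta(w)$, so that $\int\dot\eta=d$. The bandwidth at $y$ solves $\sigma^d+\eta_\sigma*f(y)=1$. By (6) and the implicit function theorem,

$$\sigma=1+s+\mathcal O(t^2),\qquad s=-\tfrac1d\,\eta*f=\mathcal O(t).$$

Define $P\phi(y)=\int\eta_{\sigma(y)}(z-y)\phi(z)\,\nu(dz)$. This agrees with the transition matrix at the nodes in (4). Let $P_0\phi=\eta*\phi$ and $\mathcal E=P-P_0$. Both $P$ and $P_0$ preserve constants, so

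$$\mathcal E\phi(y)=\int(\phi(z)-\phi(y))\Big[\eta_{\sigma(y)}(z-y)f(dz)+(\eta_{\sigma(y)}-\eta)(z-y)\,dz\Big].$$

If $\nabla\phi=\mathcal O(a)$, then $\mathcal E\phi=\mathcal O(ta)$. More precisely,

$$\mathcal E\phi(y)=\int\eta(z-y)(\phi(z)-\phi(y))f(dz)+s(y)\,(\dot\eta*\phi-d\,\phi)(y)+\mathcal O(t^2a).\tag{8}$$

Put $A(w)=-w\eta(w)$ and $\dot A(w)=-w\dot\eta(w)$. The Lebesgue part of the mean step $D=(P-I)y$ vanishes by symmetry, so

$$D=A*f+s\,(\dot A*f)+\mathcal O(t^3).\tag{9}$$

Since $\eta$ is radial, $A=\nabla\zeta$ for some $\zeta\in C_c^\infty$. Thus $A*f=\nabla g$, where $g=\zeta*f=\mathcal O(t)$. Subtracting the linear Taylor term of $\phi$ in the formula for $\mathcal E$ also gives

$$\nabla^2\phi=\mathcal O(a)\quad\Longrightarrow\quad\mathcal E\phi=D\cdot\nabla\phi+\mathcal O(ta).\tag{10}$$

Let $G=\sum_{n\ge0}(1+L^{-2})^{-n-1}P_0^n$, so that $(I-P_0)G=I-t^3G$. By Lemma 8, $F=\mathcal O(a)$ implies

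$$\nabla GF=\mathcal O(aL),\qquad\nabla^2GF=\mathcal O(a\log L),\qquad\nabla^3GF=\mathcal O(a).\tag{11}$$

*Step 3: the first corrector.* Put $\chi_1=G\nabla g$. We have $g=\operatorname{div}(\zeta*v)+\zeta*f_0=\operatorname{div}\mathcal O(t)+\mathcal O(t^{3/2})$. So (11) yields

$$\chi_1=\mathcal O(1),\qquad\nabla\chi_1=\mathcal O(t),\qquad(I-P_0)\chi_1=A*f+\mathcal O(t^3).\tag{12}$$

By (9),

$$(P-I)(y+\chi_1)=s\,(\dot A*f)+\mathcal E\chi_1+\mathcal O(t^3).$$

The first term on the right is covered by (7). We treat the two main terms of (8), with $\phi=\chi_1$, in turn.

For the first, consider

$$H(y,z)=\eta(z-y)\big[\chi_1(z)-\chi_1(y)-(I-P_0)\chi_1(z)\big].$$

This function is $\mathcal O(t)$, vanishes for $|y-z|>C$, and has zero integral in $y$. Integrating in one coordinate of $y-z$ at a time (the Poincaré lemma with compact supports) gives $H=\operatorname{div}_y\tilde H$. Here $\tilde H=\mathcal O(t)$ also vanishes for $|y-z|>C$. Hence $\int H(y,z)f(dz)=\operatorname{div}\mathcal O(t^2)$. By (12), what remains of the first term is $Q_q+\mathcal O(t^4)$ with $q(w,w')=\eta(w)A(w'-w)$. This $q$ is odd.

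For the second, define $\widehat\Xi=(\widehat{\dot\eta}-d\,\widehat\eta)/(1-\widehat\eta)$. The numerator and the denominator are entire functions of $|\xi|^2$ that vanish at zero. The zero of the denominator is simple in this variable, and $1-\widehat\eta(\xi)>0$ for real $\xi\ne0$. So $\Xi$ is a radial Schwartz function, and

$$\dot\eta-d\,\delta_0=(\Xi-d\,\delta_0)*(\delta_0-\eta).$$

By (12), the second term equals $s\,[(\Xi*A-d\,A)*f]+\mathcal O(t^4)$. This is again covered by (7). We conclude that

$$(P-I)(y+\chi_1)=\operatorname{div}\Phi+\mathcal O(t^3),\qquad\Phi=\mathcal O(t^2).$$

*Step 4: two more correctors.* Put $\chi_2=G\operatorname{div}\Phi$. By (11), $\chi_2=\mathcal O(1)$, $\nabla\chi_2=\mathcal O(t^2\log L)$ and $\nabla^2\chi_2=\mathcal O(t^2)$. Using (10) and $D=\nabla g+\mathcal O(t^2)$, we get

$$(P-I)(y+\chi_1+\chi_2)=\nabla g\cdot\nabla\chi_2+\mathcal O(t^3)=\operatorname{div}(g\nabla\chi_2)+\mathcal O(t^3).$$

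Finally put $\chi_3=G\operatorname{div}(g\nabla\chi_2)$. Then $\chi_3=\mathcal O(1)$ and $\mathcal E\chi_3=\mathcal O(t^4\log^2L)$. The sum $\chi=\chi_1+\chi_2+\chi_3$ is bounded and satisfies $(P-I)(y+\chi)=\mathcal O(t^3)$. Since $bL^2=1$, this is (4). ∎

## A.4 Euclidean Nearest Neighbors

In this subsection

$$b=t^{(2d+1)/(d+2)}\in[\vartheta,c],\qquad L=t/b.$$

Then $t^2\log(1/t)\le b\le t$, $L\le b^{-1/2}$ and $\varepsilon L\le t$. For $S$ and $p$ as in Lemma 6(b), the local model (5) therefore satisfies

$$\int_Sp\,d(\nu-\mathrm{Leb})=O(t).\tag{13}$$

Let $\eta_0$ be the indicator of the ball $B(0,R_0)$ of volume one. By (13), the $k$NN radius $R_i$ of a node in $B(y_0,2L)$ is $R_0+O(t)$. An adversary can distort the shell between the radii $R_0$ and $R_i$ by order $t$ at a single node. We show that the average distortion over a unit cube is only $O(b)$.

Let $\Theta_R$ be the convolution of $\mathbf 1_{B(0,R)}$ with a standard radial mollifier supported in $B(0,b)$. Let $\mathcal I=[R_0-Ct,R_0+Ct]$, with $C$ so large that $\mathcal I$ contains $R_0\pm2b$ and every $R_i\pm2b$. For $p(w)\in\{1,w_1,\dots,w_d\}$ and $R\in\mathcal I$, define

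$$H_R=p\,(\Theta_R-\Theta_{R_0}).$$

This function is bounded, is even or odd, and is $C/b$-Lipschitz in $(w,R)$. It vanishes unless $||w|-R_0|\le Ct$. We first treat attacks on a continuous distribution.

**Lemma 10.** *Let $\mu_1,\mu_2$ be measures with bounded densities and supports of bounded diameter. Let $\nu_1,\nu_2$ be their images under maps that move points by at most $t$. Then*

$$\int\sup_{R\in\mathcal I}|H_R*(\nu_2-\mu_2)|\,d\nu_1\le Cb.$$

*Proof.* Put $f=\nu_2-\mu_2$. The measures $\nu_1$ and $|f|$ give mass $O(t^d)$ to every ball of radius $t$. Also $f=\operatorname{div}v$, where $|v|/t$ has the same property and bounded total mass. If a measure $\pi$ has this property and $\psi$ is a fixed Schwartz function, then

$$\big\|\lambda^d|\psi(\lambda\cdot)|*\pi\big\|_\infty\le C\max\{1,\lambda t\}^d.\tag{14}$$

Take a smooth Littlewood–Paley decomposition $f=\sum f_\lambda$ over $\lambda=1,2,4,\dots$, where $f_\lambda$ has frequencies $1+|\xi|\asymp\lambda$. Interpolating between (14) and the $L^1$ bound gives

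$$\|f_\lambda\|_2\le C\lambda t\quad(\lambda t\le1),\qquad\|f_\lambda\|_2\le C(\lambda t)^{d/2}\quad(\lambda t\ge1).$$

A function $F$ with frequencies $|\xi|\le C\lambda$ is reproduced by convolution with a kernel $\lambda^d\psi(\lambda\cdot)$. So Cauchy–Schwarz and (14) give $\|F\|_{L^2(\nu_1)}^2\le C\max\{1,\lambda t\}^d\|F\|_2^2$.

The Fourier transform of the unit ball, and each of its derivatives, is $O((1+|\xi|)^{-(d+1)/2})$. Since $H_{R_0}=0$, for $1+|\xi|\asymp\lambda$ we have

$$|\partial_R\widehat H_R|\le C\lambda^{-\frac{d-1}2}(1+b\lambda)^{-d},\qquad|\widehat H_R|\le C\min\{1,\lambda t\}\lambda^{-\frac{d+1}2}(1+b\lambda)^{-d}.$$

For $F_R=H_R*f_\lambda$, use the inequality $\sup_R|F_R|^2\le2\int_{\mathcal I}|F_R||\partial_RF_R|\,dR$. Together with Plancherel's theorem and the preceding bounds, it gives

$$\Big\|\sup_R|F_R|\Big\|_{L^2(\nu_1)}\le C\begin{cases}t^2\lambda^{(3-d)/2},&\lambda t\le1,\\ t^{d+1/2}\lambda^{d/2}(1+b\lambda)^{-d},&\lambda t\ge1.\end{cases}$$

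The first range sums to $O(t^{3/2})$ if $d=2$, and to $O(t^2\log(1/t))$ if $d\ge3$. Both are $O(b)$. The second range sums to $O(t^{d+1/2}b^{-d/2})$, and $t^{d+1/2}b^{-d/2}=b$ by our choice of exponent. ∎

The sample points may be much farther apart than $t$, so Lemma 10 does not apply to them directly. The next lemma shows that the adversary gains little from this. Define

$$\mathcal M(y)=\max_p\,\sup_{R\in\mathcal I}|H_R*(\nu-\mathrm{Leb})(y)|.$$

**Lemma 11.** *Outside a further event of probability $N^{-3}$, we have $\frac1k\sum_{y_i\in Q}\mathcal M(\hat y_i)\le Cb$. This holds for every attack of size $t$, every center $y_0$, and every unit lattice cube $Q$ meeting $B(y_0,2L)$.*

*Proof.* There are $O(N^2)$ choices of $(y_0,Q,p)$. It suffices to treat one of them, with failure probability $O(N^{-6})$.

*Step 1: a uniform sampling bound.* Let $J(\alpha,z)$ be a fixed bounded, $C/b$-Lipschitz function, with $\alpha$ and $z$ ranging over sets of bounded diameter in $\mathbb R^{d+1}$. Let $\mathcal G$ consist of the functions $g=\int J(\alpha,\cdot)\,\pi(d\alpha)$, where $\pi$ is a signed measure with

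$$\|\pi\|_{TV}\le C,\qquad\sup_z\int|J(\alpha,z)|\,|\pi|(d\alpha)\le Ct.\tag{15}$$

Let $g\mapsto g^\sharp$ be a fixed map that is $1$-Lipschitz in the supremum norm. Suppose that its values are bounded functions supported in a fixed subset of $\mathbb R^d$ of bounded diameter. We claim that, with probability at least $1-N^{-6}$,

$$\sup_{g\in\mathcal G}\Big|\int g^\sharp\,d(m-\bar m)\Big|\le Cb.\tag{16}$$

Let $b\le s\le t$. After adding a zero atom, each $g\in\mathcal G$ is the expectation of a random function of the form $\pm CJ(\alpha,\cdot)$ or $0$. Its pointwise variance is $O(t)$ by (15). Average $\lceil Cts^{-2}\log(1/b)\rceil$ independent copies. Bernstein's inequality, with a union bound over a grid of mesh $b^2$, shows that some realization is uniformly within $Cs$ of $g$. Rounding the atoms $\alpha$ to a grid of mesh $b^2$ adds an error $O(b)$. Hence $\mathcal G$ has a $Cs$-net whose cardinality has logarithm at most $Cts^{-2}\log^2(1/b)$.

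Chain through these nets at the scales $s_j=2^{-j}t$, down to scale $b$. Since $\mathcal G$ has diameter $O(t)$, the chain can start from a single function. That function contributes $O(\vartheta)$ by Bernstein's inequality. Put

$$\Lambda_j=Cts_j^{-2}\log^2(1/b)+C\log N.$$

We have $\Lambda_j\le Ck$, because $k\ge b^{-2}\log N$. By Bernstein's inequality and a union bound, every link at level $j$ contributes at most

$$Cs_j\sqrt{\Lambda_j/k}\le Cb\sqrt t\,\log(1/b)+Cbs_j.$$

There are $O(\log(1/b))$ levels, and $\sqrt t\log^2(1/b)\le C$. The remainder after the last level is uniformly $O(b)$, and $m$ has bounded local mass. This proves (16).

*Step 2: replacing the sample twice.* Let $Q^+$ be a sufficiently large bounded neighborhood of $Q$. On it, $\nu=\hat m$. First take

$$g_1(y,R)=\int H_R(y-z)\,\hat m(dz),\qquad g_1^\sharp(x)=\mathbf 1_Q(x)\sup_{|y-x|\le t,\ R\in\mathcal I}\Big|g_1(y,R)-\int H_R\Big|.$$

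Condition (15) holds by (13). By (16), the sum in the lemma, for our fixed $p$, is at most

$$\int g_1^\sharp\,dm\le\int g_1^\sharp\,d\bar m+Cb.$$

Choose measurable maximizers $y(x),R(x)$ and the corresponding signs. Then

$$\int g_1^\sharp\,d\bar m=\int g_2\,d(\hat m-\mathrm{Leb}),\qquad g_2(z)=\int_Q\pm H_{R(x)}(y(x)-z)\,\bar m(dx).$$

The function $g_2$ is a mixture satisfying (15), because the integrand vanishes outside a shell of width $O(t)$ around $z$. Apply (16) with $g_2^\sharp(x)=\sup_{|z-x|\le t}g_2(z)$. This gives

$$\int g_2\,d\hat m\le\int g_2^\sharp\,dm\le\int g_2\,d\nu_2+Cb,$$

where $\nu_2$ is the image of $\mu_2=\bar m|_{Q^+}$ under a maximizing map. Both uses of (16) are valid for attacks that depend on the sample, since (16) is uniform over a deterministic class.

Replacing $\mathrm{Leb}$ by $\mu_2$ costs $O(t^2)$, as $|g_2|\le Ct$ and the density is $1+O(t)$. Let $\nu_1$ be the image of $\bar m|_Q$ under $x\mapsto y(x)$. Lemma 10 now gives $\int g_2\,d(\nu_2-\mu_2)\le Cb$. ∎

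**Proposition 12.** *For (W2), on the event of Lemma 11, every attack of size $t$ has correctors with parameters $(b,L)$.*

*Proof.* The shell $\{||w|-R|\le b\}$ has indicator at most $\Theta_{R+2b}-\Theta_{R-2b}$. For $R\in\{R_0,R_i\}$, this shell around $\hat y_i$ therefore has $\nu$-mass at most $Cb+2\mathcal M(\hat y_i)$. Put $A_0(w)=-w\eta_0(w)$. Replacing both sharp cutoffs by their smooth versions gives

$$|D_i-A_0*\nu(\hat y_i)|\le C\big(b+\mathcal M(\hat y_i)\big).$$

Define the vector measure $F_0=(A_0*\nu)\,\nu$, and put $F_n=\eta_0^{*n}*F_0$. By (13), $|A_0*\nu|\le Ct$, and the neighbor set of $i$ differs from $B(\hat y_i,R_0)$ by mass $O(t)$. So at the nodes in (4), Lemma 11 gives

$$(PD)_i=F_1(\hat y_i)+O(b).\tag{17}$$

Since $A_0$ is odd, $F_0$ is a divergence:

$$F_0=\tfrac12\iint(z-y)\,\eta_0(z-y)\,(\delta_y-\delta_z)\,\nu(dy)\nu(dz)=\operatorname{div}\Phi,$$

$$\Phi=\tfrac12\int_0^1\!\!\iint(z-y)^{\otimes2}\,\eta_0(z-y)\,\delta_{(1-s)y+sz}\,\nu(dy)\nu(dz)\,ds.$$

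In each of the variables $y$ and $z$, the integrand of $\eta_0*\Phi$ is a quadratic polynomial on an intersection of two balls. Two applications of (13) show that $\eta_0*\Phi$ is within $O(t)$ of a constant matrix. By Lemma 8, $|F_n|\le Ctn^{-1/2}$ and $|\nabla F_n|\le Ct/n$ for $n\ge9$. The measure $F_0$ has local mass $O(t)$, and $|F_n|\le Ct$ for $1\le n\le9$. Thus for every $n\ge1$, on any ball of bounded radius, $F_{n-1}$ differs from a constant by $O(t/n)$ in total variation.

By (13), the function

$$z\mapsto\sum_jP_{ij}\,\eta_0(\hat y_j-z)-\eta_0*\eta_0(\hat y_i-z)$$

is $O(t)$. It has integral zero and support of bounded diameter. Integrating it against $F_{n-1}$ gives

$$\sum_jP_{ij}F_n(\hat y_j)=F_{n+1}(\hat y_i)+O(t^2/n).$$

Let $F=\sum_{n\ge1}(1+L^{-2})^{-n}F_n$. Then $|F|\le CtL=CbL^2$. Summing the last display, we find at the nodes in (4) that

$$(P-I)F=-F_1+L^{-2}F+O(t^2\log L)=-F_1+O(b).$$

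Set $\chi_i=D_i+F(\hat y_i)$ for nodes in $B(y_0,2L)$, and $\chi_i=0$ elsewhere. Then $|\chi|\le CbL^2$. By (17),

$$(P-I)(\hat y+\chi)=PD+(P-I)F=O(b).\qquad∎$$

**Proof of Theorem 2.** Put $b=c_2\beta\delta/\varepsilon$ and $t=b^{1/\gamma_-}$, where $c_2$ is a small constant. By (2), $c_2C_0\vartheta\le b\le c_2/C_0$. So for $C_0$ large, $b$ is small and at least $\vartheta$.

For (W∞), Lemma 6(d) gives (4) with $\chi=0$ and $L=b^{-1/2}$. For (Ws) and (W2), use Propositions 9 and 12. In all three cases $L\to\infty$ as $b\to0$, so Lemma 7 applies. It gives $|\hat u_i-\ell(x_i)|\le Cc_2\delta\le\delta/2$. This includes the attack that moves nothing, and hence $|\hat u_i-u_i|\le\delta$. ∎

## A.5 Construction of the Ratchets

**Proposition 13.** *Assume (A5). There is a fixed unit vector $e$ with $e\cdot\nabla\ell(x_*)>0$ such that the following holds whenever $b=t^{\gamma_+}\in[\vartheta,c]$. There is a deterministic map $T$ with $|T(y)-y|\le Ct$ which, applied to the unlabeled points, gives*

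$$[(P-I)(\hat y+\chi)]_i=a_ie+O(\vartheta+tb),\qquad cb\le a_i\le Cb.\tag{18}$$

*Here $\chi$ is bounded, and (18) holds for all unlabeled $x_i$ in a fixed neighborhood of $x_*$, outside a further event of probability $N^{-3}$.*

For (W∞), take $e$ to be a signed coordinate vector. Otherwise take it parallel to $\nabla\ell(x_*)$. Choose coordinates in which $e=e_1$. Leaving the labeled points in place, instead of applying $T$ to them, changes $\hat m$ by local mass $O(\beta)$. We absorb this into the $O(\vartheta)$ errors.

**Proof for (W∞) and (W2).** Normalize the density to one near $x_*$. Translate so that the first coordinate exceeds one on $\Omega/\varepsilon$. We will choose a finite pattern $\Lambda\subset\mathbb Z^d$ and a vector field $\mathsf w$, and set $h=|\Lambda|^{-1/d}$. The map $T$ rounds a point to the grid $h\mathbb Z^d$ and then applies $\mathrm{id}+\iota\mathsf w$, with $\iota>0$ very small. We need two properties.

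1. The spacing satisfies $h\asymp t$, and the mean of $h\Lambda$ is $ae_1$ with $a\asymp b$.
2. For each grid site $y$, after the deformation, the sites of $y+h\Lambda$ are strictly nearer to $y$ than all other sites.

Only finitely many sites occur. So for the second property it suffices to check how exact ties are resolved to first order in $\iota$. We also take $\iota$ so small that $|\iota\mathsf w|\le\vartheta$ on these sites.

*Maximum norm.* Let $M=\lceil1/t\rceil$, and put

$$\Lambda=\{-M+1,\dots,M\}\times\{-M+1,\dots,M-1\}^{d-1},\qquad\mathsf w(y)=-y_1^2e_1.$$

The mean of $h\Lambda$ is $\frac h2e_1$. Consider a site $y+hn$ with $|n|_\infty=M$. If $|n_a|=M$ for some $a\ge2$, its distance from $y$ after the deformation is at least $hM$. Otherwise $n_1=\pm M$, and the distance is $hM(1-\iota(2y_1\pm hM))$. So among the tied sites, those in $\Lambda$ are strictly nearest.

*Euclidean norm.* The annulus $t^{-2}\le|n|^2\le4t^{-2}$ contains at least $ct^{-d}$ lattice points, and $|n|^2$ takes $O(t^{-2})$ values on it. Hence some sphere $|n|^2=M$, with $M\asymp t^{-2}$, contains at least $cM^{d/2-1}$ lattice points. By the symmetries of the lattice,

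$$\sum_{|n|^2=M,\ n_1\ge1}n_1=\frac1{2d}\sum_{|n|^2=M}\|n\|_1\ge cM^{(d-1)/2}.$$

Each value of $n_1$ contributes at most $2\sqrt M(2\sqrt M+1)^{d-2}\le CM^{(d-1)/2}$ to this sum. So for some $j\ge1$, the part of the sum with $n_1\ge j$ has exact order $M^{(d-1)/2}$. Put

$$\Lambda=\{|n|^2<M\}\cup\{|n|^2=M,\ n_1\ge j\},\qquad\mathsf w(y)=|y|^2e_1-2y_1y.$$

Then $h\asymp M^{-1/2}\asymp t$. The mean of $h\Lambda$ is a positive multiple of $e_1$, of order $h^{d+1}M^{(d-1)/2}\asymp t^2$. The field $\mathsf w$ is conformal, and a direct expansion gives

$$|y+\iota\mathsf w(y)-z-\iota\mathsf w(z)|^2=|y-z|^2\big(1-2\iota(y_1+z_1)\big)+\iota^2|\mathsf w(y)-\mathsf w(z)|^2.$$

Among sites equidistant from $y$, those with larger $z_1$ therefore become strictly nearer. This is the second property.

*Passing to the sample.* For a site $y$ near $x_*/\varepsilon$, the set of points that round into $y+h\Lambda$ has $\bar m$-mass exactly one. Apply Bernstein's inequality and a union bound over the at most $N^C$ sites. For every site, this set has $m$-mass $1+O(\vartheta)$, and its rounded points have first moment $ae_1+O(\vartheta)$ about $y$.

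Suppose an unlabeled point $y_i$ rounds to $y$. Take a closed ball around $\hat y_i$ that contains, among the deformed sites, exactly those of $y+h\Lambda$. The set of nodes in this ball and the $k$NN set of $i$ are nested, so they differ by $O(\vartheta k)$ nodes. Hence $D_i=ae_1+O(\vartheta)$, which is (18) with $\chi=0$. ∎

**Proof for (Ws).** Let $\psi(\theta)=\sin\theta+\frac12\sin2\theta$ and $\varrho=1+t\psi$. Write $\langle\cdot\rangle$ for the mean over a period, and note that $\langle(\psi')^3\rangle=3/4$.

*Step 1: a periodic problem.* For a frequency $\omega\in[-1,1]$, define $\sigma=\sigma(\theta,t,\omega)$ and an operator $\mathcal A$ by

$$\sigma^d\!\int\eta(w)\,\varrho(\theta+\omega\sigma w_1)\,dw=1,$$

$$\mathcal AU(\theta)=\frac{\sigma^d}{\omega^2}\int\eta(w)\,\varrho(\theta+\omega\sigma w_1)\big[U(\theta+\omega\sigma w_1)-U(\theta)\big]dw.$$

For small $t$, both are smooth in $(\theta,t,\omega)$. This includes $\omega=0$, because $\eta$ is even. Let $\mathcal A_j$ be the coefficient of $t^j$ in the Taylor expansion of $\mathcal A$. By implicit differentiation, $\mathcal A_j$ maps the function $\theta$, and every trigonometric polynomial, to a trigonometric polynomial with coefficients smooth in $\omega$. Moreover $\mathcal A_0\theta=0$, and

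$$\mathcal A_0e^{\mathrm in\theta}=\omega^{-2}\big(\widehat\eta(n\omega e_1)-1\big)e^{\mathrm in\theta}.$$

For $n\ne0$ this multiplier is smooth in $\omega$ and strictly negative.

Start from $U_0=\theta$. For $j=1,2,3$, solve $\mathcal A_0U_j=V_j-\sum_{l=1}^j\mathcal A_lU_{j-l}$ for a constant $V_j(\omega)$ and a trigonometric polynomial $U_j$ of mean zero. With $U=\sum_{j=0}^3t^jU_j$ and $V=\sum_{j=1}^3t^jV_j$, we have

$$\mathcal AU=V+O(t^4).\tag{19}$$

The same construction applies to any trigonometric polynomial $\psi$ of mean zero, and $V_j$ is a homogeneous polynomial of degree $j$ in $\psi$. It is invariant under translations of $\psi$, and it changes sign under the reflection $\psi(\theta)\mapsto\psi(-\theta)$. Translation invariance gives $V_1=0$. It also shows that $V_2$ depends only on the moduli of the Fourier coefficients of $\psi$. Reflection preserves these moduli, so $V_2=0$.

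*Step 2: the cubic coefficient is positive.* In this step all identities are between power series in $t$, modulo $t^4$. Let $m_j=\int\eta(w)w_1^j\,dw$. Taylor expansion in $\omega$ gives

$$\frac{\varrho\,\mathcal AU}{\sigma^{d+2}}=\frac{m_2}2(\varrho^2U')'+\frac{m_4\,\omega^2}{24}\,\sigma^2\varrho\big[(\varrho U)''''-\varrho''''U\big]+O(\omega^4).\tag{20}$$

The first term on the right has mean zero. By (19),

$$V\langle\varrho\sigma^{-d-2}\rangle=\frac{m_4\,\omega^2}{24}\Big\langle\sigma^2\varrho\big[(\varrho U)''''-\varrho''''U\big]\Big\rangle+O(\omega^4).\tag{21}$$

We evaluate the average on the right at $\omega=0$. There $\sigma=\varrho^{-1/d}$, and $V=0$ by (21). By (20), $\varrho^2U'$ is then a constant $J=1+O(t)$. Put $q=\varrho''/\varrho$. Both $\varrho$ and $\varrho U$ solve $\phi''=q\phi$, which implies $\phi''''=(q''+q^2)\phi+2q'\phi'$. Consequently

$$\varrho\big[(\varrho U)''''-\varrho''''U\big]=2q'\varrho^2U'=2Jq'.$$

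Two integrations by parts give

$$\langle\varrho^{-2/d}q'\rangle=\frac2d\langle\varrho^{-2/d-2}\varrho'\varrho''\rangle=\frac{2(d+1)}{d^2}\langle\varrho^{-2/d-3}(\varrho')^3\rangle=\frac{3(d+1)}{2d^2}\,t^3.$$

Comparing the coefficients of $t^3$ in (21), we obtain

$$V_3(\omega)=\frac{(d+1)m_4}{8d^2}\,\omega^2+O(\omega^3).$$

So there is $\omega_0\in(0,1]$ such that $V_3>0$ on $(0,\omega_0]$.

*Step 3: passing to the sample.* Fix a constant $\kappa>0$ with $\kappa\rho^{-1/d}\le\omega_0$ on $\Omega$. Let $\Psi$ be a periodic antiderivative of $\psi$, and define $T$ by

$$T^{-1}(z)=z+\frac t\kappa\Psi(\kappa z_1)\,e_1.$$

For small $t$, this is a diffeomorphism with bounded derivatives that moves points by $O(t)$. Near $\hat y_i$, the image of $\bar m$ under $T$ has density $\rho(x_i)\varrho(\kappa z_1)+O(\varepsilon)$. By Lemma 6(a), integrals of smooth local test functions against $\hat m$ agree with those against this density up to $O(\vartheta)$.

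Put $\theta_i=\kappa\,\hat y_i\cdot e_1$ and $\omega_i=\kappa\rho(x_i)^{-1/d}$. The row sum is monotone in the bandwidth, and its continuum version has derivative at least $c$. Hence the bandwidth at $i$ is $\rho(x_i)^{-1/d}\sigma(\theta_i,t,\omega_i)+O(\vartheta)$.

Define $\chi_i=\kappa^{-1}\big(U(\theta_i,t,\omega_i)-\theta_i\big)e_1$. Neighbors satisfy $\omega_j=\omega_i+O(\varepsilon)$. By (19), the first component of $(P-I)(\hat y+\chi)$ at $i$ is

$$\kappa^{-1}\omega_i^2\,V_3(\omega_i)\,t^3+O(t^4+\vartheta).$$

The other components are $O(\vartheta)$ by symmetry. The $\omega_i$ lie in a fixed compact subset of $(0,\omega_0]$, so (18) follows. ∎

**Proof of Theorem 3.** Put $b=C_2\beta\delta/\varepsilon$ and $\Delta=\varepsilon b/\beta=C_2\delta$, where $C_2\ge1$ is chosen below. By (2), $C_0\vartheta\le b\le C_2/C_0$. Apply Proposition 13 with $t=b^{1/\gamma_+}$. For $C_0$ large, the vector $\mathsf v_i$ on the left of (18) satisfies

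$$|\mathsf v_i|\le Cb,\qquad\nabla\ell(x_*)\cdot\mathsf v_i\ge cb.$$

Let $B_*=B(x_*,r_*)$ with $r_*$ small, and start the chain at an unlabeled $x_i\in B_*$. Let $\tau$ be its first visit to a node that is labeled or lies outside $B(x_*,2r_*)$. By Lemma 6(c), $\mathbb E\tau^2\le C/\beta^2$. The displacement $Y=x_{X_\tau}-x_i$ has the form

$$Y=\varepsilon\Big(\mathsf M_\tau+\sum_{n<\tau}\mathsf v_{X_n}+O(1)\Big),$$

where $\mathsf M$ is a martingale with bounded increments. Hence $\mathbb E|Y|^2\le C\Delta^2$. It follows that $X_\tau$ is unlabeled with probability at most $C\Delta^2/r_*^2$, which is below $1/2$ for $C_0$ large.

Lemma 6(c) also gives $\mathbb P(X_\tau\in Z_N)\le C\beta\,\mathbb E\tau$. So $\mathbb E\tau\ge c/\beta$. Since $\varepsilon\le\vartheta\Delta$, we deduce that

$$\nabla\ell(x_*)\cdot\mathbb EY\ge c\Delta.$$

The constants so far depend on neither $r_*$ nor $C_2$. Choose $r_*$ so that $\nabla\ell$ oscillates sufficiently little on $B(x_*,3r_*)$. Then $\mathbb E\,\ell(x_{X_\tau})-\ell(x_i)\ge c_3\Delta$ for a constant $c_3\in(0,1]$, and

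$$\hat u_i-\ell(x_i)\ge c_3\Delta-C\Delta^2/r_*^2.$$

Take $C_2=4/c_3$, and then $C_0$ large. The right side is now at least $2\delta$.

By (3), $B_*$ contains an unlabeled point. Lemmas 6(d) and 7, applied to the unperturbed data with $\vartheta$ in place of $b$, give $|u_i-\ell(x_i)|\le C\varepsilon/\sqrt\beta\le\delta/2$. Thus $\hat u_i-u_i>\delta$, which proves the bound on $\mathcal R_\delta$. ∎

## A.6 Symmetrization and Classification

**Proof of Proposition 4.** By Lemma 6, the weights $W+W^\top$ have degrees in $[k,Ck]$ and edges of length $O(\varepsilon)$ in the original units. Each step reaches a label with probability at least $c\beta$. The chain is reversible, so the Carne–Varopoulos bound applies:

$$\mathbb P_i(X_n=j)\le2\Big(\frac{\deg j}{\deg i}\Big)^{1/2}\exp\Big(-\frac{\operatorname{dist}(i,j)^2}{2n}\Big),$$

where $\operatorname{dist}$ is the graph distance. Sum over $j$ and over $n\le N$. Outside an event of probability $O(1/N)$, we have $|x_{X_n}-x_i|\le C\varepsilon\sqrt{n\log N}$ for all $n\le N$.

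The hitting time $\tau$ of $Z_N$ satisfies $\mathbb E\sqrt\tau\le C/\sqrt\beta$ and $\mathbb P(\tau>N)\le1/N$. Since $\ell$ is Lipschitz,

$$|\hat u_i-\ell(x_i)|\le C\varepsilon\sqrt{(\log N)/\beta}+C/N.$$

The last term is at most $C\varepsilon$. ∎

**Proof of Corollary 5.** Fix $\delta\le1/C_0$ so small that

$$\Omega_*=B_*\cap\{\tfrac12-\delta<\ell<\tfrac12-\tfrac23\delta\}$$

is nonempty. This is possible because $\nabla\ell(x_*)\ne0$. Condition (2) holds for large $N$. On $\Omega_*$, Theorem 2 gives $u_i<1/2$, and Theorem 3 gives $\hat u_i>1/2$ at every unlabeled point. The error in Proposition 4 tends to zero, which proves the third claim. ∎
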